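# How Well Can a Separable Representative Agent Approximate Independent Random Utility in Combinatorial Choice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separable representative agent model (s-RAM) of Ruan, Murthy and Natarajan (2025) predicts aggregate choices over 0–1 polytopes, and in their experiments it fits Gaussian random utility data closely. We study how far this robustness extends in the worst case. We measure fit by *overlap*, the normalized mass shared by the true and predicted selection probabilities. Suppose that $n$ elements have independent utilities with densities and that feasible solutions have at most $L$ elements. Then a single s-RAM has overlap $\Omega_L(n^{-(L-1)/(L+1)})$ in every environment. For each fixed $L\ge2$ this exponent is optimal, even for series-parallel networks with Gaussian links. For shortest paths with i.i.d. Gaussian costs of any fixed positive mean and variance, we construct networks on which every s-RAM has overlap at most $n^{-1+o(1)}$ in some environment. We also construct polynomial-sized datasets on which the best fit has polynomially small average overlap. Worst-case overlap can vanish for Gaussian assignment problems as well. For matroid bases with independent utilities, it is at least $1-1/e$.

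## 1 Introduction

Travelers choose routes, markets form matchings, and buyers assemble bundles. An analyst who observes such choices in aggregate often wants to predict what happens when some options are opened or closed. Ruan, Murthy and Natarajan (2025), henceforth RMN, propose to do so with the model

$$\max_{x\in \operatorname{conv}(\mathcal X)}\ \nu^\top x-\sum_{j\in[n]}c_j(x_j),\tag{s-RAM}$$

where $\mathcal X\subseteq\{0,1\}^n$ and the $c_j$ are arbitrary strictly convex, continuously differentiable functions. Their workflow tests whether the data are representable, computes a best fit if they are not, and then predicts in a new environment.

Real populations need not obey the model, so its usefulness depends on what it can approximate. RMN examine this with agents who solve the underlying problem under Gaussian noise. They report small losses for paths and assignments, and larger ones for subset selection. Independent noise looks like a favorable case, because both the population and the s-RAM are then described by one univariate function per element.

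Can these findings be strengthened to a guarantee? Table 1 summarizes our answer. The quantity $\mathsf U$ is the best overlap that one s-RAM can secure in all environments, and $\mathsf A$ is the best average overlap on a dataset. Overlap 1 is a perfect fit, and overlap 0 means disjoint supports.

**Table 1.** Lower bounds hold for all instances. Upper bounds hold for the instances we construct.

| Problem | Utilities | Bound |
|---|---|---|
| Solutions of size at most $L$ | independent | $\mathsf U=\Omega_L(n^{-(L-1)/(L+1)})$ |
| Matroid bases | independent | $\mathsf U\ge1-1/e$ |
| Paths with exactly $L\ge2$ links | independent, two Gaussian laws | $\mathsf U=O_L(n^{-(L-1)/(L+1)}\log^{3/2}n)$ |
| Shortest path | i.i.d. Gaussian costs, positive mean | $\mathsf U\le n^{-1+o(1)}$ |
| Assignment | independent Gaussian | $\mathsf U\le n^{-1/5+o(1)}$ |
| Shortest path | i.i.d. Gaussian costs, positive mean | $\mathsf A\le n^{-\Omega(1)}$ |

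Our contributions are as follows.

1. **A sharp exponent.** For every fixed solution size, we determine the worst-case value of $\mathsf U$ up to a polylogarithmic factor (Theorems 1 and 3). Polynomial decay begins with solutions of two elements.
2. **A separation between applications.** Matroid bases admit a constant guarantee (Theorem 2), while shortest paths and assignments do not (Theorems 4 and 5). This reverses the order seen in RMN's experiments.
3. **Limits of prediction and estimation.** Three exactly representable observations can yield a prediction interval inside $[0,0.01]$ when the truth exceeds $0.99$ (Example 1). The best fit can miss almost all the flow on its own training data (Theorem 6).

All the negative results concern exact population probabilities and allow unlimited computation. The instances are large, so they do not contradict RMN's experiments on ten-node networks.

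Section 2 describes the model and earlier work. Section 3 gives the guarantees. Sections 4 and 5 give the limits for prediction and estimation, and Section 6 concludes. Proofs are in Appendix A.

## 2 Model Description and Related Literature

### 2.1 Problem Description

We identify $\mathcal X$ with a family of nonempty subsets of $[n]$. An *environment* is a set $I\subseteq[n]$ of available elements for which $\mathcal X(I)=\{S\in\mathcal X:S\subseteq I\}$ is nonempty. For a vector $v$, write $v(S)=\sum_{j\in S}v_j$.

Throughout, the utilities $u_1,\dots,u_n$ are independent and have densities. Their distribution functions are $F_1,\dots,F_n$, and costs are negated utilities. The maximizer $S^*$ of $u(S)$ over $\mathcal X(I)$ is almost surely unique. The true selection probabilities are $p_j(I)=\Pr(j\in S^*)$.

We specify an s-RAM by its marginal utilities $\phi_j=\nu_j-c_j'$, which are continuous and strictly decreasing on $[0,1]$. Its prediction $q=q^\phi(I)$ is the unique point of $\operatorname{conv}\mathcal X(I)$ such that

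$$\sum_j\phi_j(q_j)(x_j-q_j)\le0\qquad\text{for all }x\in\operatorname{conv}\mathcal X(I).\tag{1}$$

The *overlap* of $p$ and $q$ is

$$\operatorname{ov}(p,q)=\frac{2\sum_j\min(p_j,q_j)}{\|p\|_1+\|q\|_1}=1-\frac{\|p-q\|_1}{\|p\|_1+\|q\|_1}.$$

For an instance, and for a list of environments $I_1,\dots,I_K$, define

$$\mathsf U=\sup_\phi\min_I\operatorname{ov}\big(p(I),q^\phi(I)\big),\qquad \mathsf A=\sup_\phi\frac1K\sum_{k=1}^K\operatorname{ov}\big(p(I_k),q^\phi(I_k)\big).$$

Clearly $\mathsf A\ge\mathsf U$. If all solutions have exactly $L$ elements, then $2L(1-\mathsf A)$ is RMN's *limit of the s-RAM* under average $\ell_1$ loss. We do not treat the variant in their Section 6.1 that weights deviations by the observed probabilities.

### 2.2 Corridor Networks

Our negative results use a series-parallel network in which $m$ internally disjoint *corridors* join the source to the sink. Each corridor is a series of $d$ stages. Each stage has two parallel branches, labeled 0 and 1, and each branch is a directed path of one or more links.

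A *setting* $z\in\{0,1\}^d$ of a corridor opens branch $z_i$ in stage $i$ and closes the other branch. Once every corridor has a setting, the network consists of $m$ disjoint routes. We write $p_r$ and $q_r$ for the true and predicted flows on corridor $r$.

Let $\psi_r(z,x)$ be the sum of $\phi_j(x)$ over the open links of corridor $r$. The property of s-RAM that we exploit is the following.

> **(P)** The function $\psi_r(z,x)$ is affine in $z$, and it is continuous and strictly decreasing in $x$.

If all routes have between $\ell_{\min}$ and $\ell_{\max}$ links, then

$$\operatorname{ov}(p,q)\le\frac{\ell_{\max}}{\ell_{\min}}\sum_r\min(p_r,q_r).\tag{2}$$

### 2.3 Related Literature

#### 2.3.1 Representative agents and random utility

Hofbauer and Sandholm (2002) represent additive random utility models by representative agents whose perturbations need not be separable; see also Feng, Li and Wang (2015) and Berthet et al. (2020). Separable models include the marginal distribution model (Natarajan, Song and Teo, 2009) and additive perturbed utility (Fudenberg, Iijima and Strzalecki, 2015).

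The closest result is that of Ruan, Li, Murthy and Natarajan (2022). They show that in discrete choice, neither the marginal distribution model nor random utility contains the other. Chang, Narita and Saito (2022) study approximation errors for a different class, random-coefficient models. We know of no earlier quantitative bounds for s-RAM in combinatorial choice.

#### 2.3.2 Route choice

Independent Gaussian link costs define the probit model of Daganzo and Sheffi (1977). Fosgerau, Paulsen and Rasmussen (2022) propose a separable route choice model. Fosgerau et al. (2026) show that it allows complementarities between routes that additive random utility excludes. We ask the opposite question: how much random utility behavior does separability exclude?

#### 2.3.3 Techniques

The matroid guarantee uses the correlation gap (Calinescu et al., 2007; Agrawal et al., 2010; Yan, 2011). That result compares expected values, and we add an exchange argument to compare selection probabilities. The general guarantee uses a weighted second moment, in the spirit of work on spread measures (Mossel et al., 2022).

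The negative results combine two old ideas. Equal sums of positive and negative examples obstruct a linear threshold rule (Elgot, 1961), and repeating a gamble can greatly change its chance of winning (Samuelson, 1963). The assignment proof uses a cycle argument from the sensitivity theory of convex flows (Granot and Veinott, 1985).

## 3 Representability: What an s-RAM Can Guarantee

**Theorem 1 (Solutions of bounded size).** *If the utilities are independent and every member of $\mathcal X$ has at most $L$ elements, then*

$$\mathsf U\ge\frac{n^{-(L-1)/(L+1)}}{4L\,8^L}.$$

After a small regularization of the $F_j$, the model behind this bound is

$$\phi_j(x)=F_j^{-1}\!\left(\frac{\varepsilon}{x+\varepsilon}\right),\qquad \varepsilon=n^{-(L-1)/(L+1)}.\tag{3}$$

It depends on $\mathcal X$ only through $n$ and $L$. For matroids, the usual marginal distribution model $\phi_j(x)=F_j^{-1}(1-x)$ gives a bound that depends on neither.

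**Theorem 2 (Matroids).** *If the utilities are independent and $\mathcal X$ is the set of bases of a matroid, then $\mathsf U\ge1-1/e$. If $\mathcal X$ consists of all $C$-element sets, then $\mathsf U\ge1-1/\sqrt{2\pi C}$.*

As a benchmark, we record what can be achieved without any information about the population.

**Proposition 1.** *Suppose that every member of $\mathcal X$ has at most $L$ elements. For $\delta>0$, the s-RAM $\phi_j(x)=1/(x+\delta)$ has overlap at least $1/(nL)-n\delta$ in every environment.*

## 4 Prediction: Environments in Which an s-RAM Fails

We begin with an example that shows the mechanism. Let $\bar\Phi$ denote the upper tail of the standard normal law.

**Example 1 (A narrow interval far from the truth).** Take $m=20{,}000$ corridors with two stages and single-link branches, and add a direct link $0$ from source to sink. Utilities are $N(-3.5,1)$ on branches labeled 1, $N(-\delta,\sigma^2)$ on branches labeled 0, and $N(0,\sigma^2)$ on the direct link. Give all corridors the same setting. As $\delta\to0$ and $\sigma/\delta\to0$, the flow on the direct link has the following limits.

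| Setting | Limiting flow on the direct link |
|---|---|
| $00$ | $1$ |
| $10$ or $01$ | $(1-\bar\Phi(3.5))^m\approx0.0095$ |
| $11$ | $(1-\bar\Phi(3.5\sqrt2))^m\approx0.9926$ |

Fix $\delta$ and $\sigma$ so that these flows lie above $0.99$, below $0.01$, and above $0.99$, respectively. We observe settings $00$, $10$ and $01$, and predict setting $11$.

By symmetry, each corridor carries some flow $a_0>0$ under $00$ and some flow $a_1>a_0$ under $10$ and $01$. These data are representable. Use $-x$ on branches labeled 0, $c'-x$ on branches labeled 1, and $c-x$ on the direct link, where

$$c-(1-ma_0)=-2a_0,\qquad c-(1-ma_1)=c'-2a_1.$$

Now take any s-RAM that represents the data, and put $\lambda_k=\phi_0(1-ma_k)$. Then $\lambda_1>\lambda_0$. Routes with positive flow have equal marginal utilities, so (P) gives

$$\psi_r(11,a_1)=2\lambda_1-\psi_r(00,a_1)>2\lambda_1-\lambda_0>\lambda_1 .$$

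If the direct link carried more than $1-ma_1$ under setting $11$, some corridor would carry less than $a_1$. Moving flow to that corridor would improve the objective. Hence RMN's prediction interval lies in $[0,0.01]$, while the true flow exceeds $0.99$. ∎

An analyst might avoid this failure by giving up exact fit. The next lemma applies to every s-RAM.

**Lemma 1 (Hidden corridors).** *Let $1\le g<m$. For every s-RAM on a corridor network, there are a set $H$ of $g$ corridors and settings $z_1,\dots,z_m$ such that:*

1. *$z_r$ is a unit vector for $r\in H$;*
2. *$z_r$ is the all-zero or all-one vector for $r\notin H$;*
3. *$q_r\le1/(m-g)$ for every $r\in H$.*

Suppose that a corridor with one risky branch is attractive with probability $\rho$, one with $L$ risky branches is attractive with probability about $\rho^L$, and one with none is never attractive. About $1/\rho$ hidden corridors then draw most travelers, but they receive predicted flow only about $1/(\rho m)$. The other corridors draw about $m\rho^L$ of the travelers. Balancing these two terms gives the exponent of Theorem 1.

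**Theorem 3 (The exponent is optimal).** *Fix $L\ge2$. For all large $m$, there is a series-parallel network with $n=2Lm$ links, parallel links allowed, in which every source–sink path has $L$ links. Its link utilities are independent, each follows one of two Gaussian laws, and*

$$\mathsf U=O_L\big(n^{-(L-1)/(L+1)}\log^{3/2}n\big).$$

Since all paths have the same number of links, a common shift of the means changes no choice. The theorem therefore covers both longest and shortest paths. Its two laws depend on $n$, but with longer paths a single fixed law suffices.

**Theorem 4 (Identically distributed costs).** *Fix $\mu,\sigma>0$. There are series-parallel shortest path instances with $n\to\infty$ links, paths of $O(\log n)$ links, and i.i.d. $N(\mu,\sigma^2)$ costs, for which $\mathsf U\le n^{-1+o(1)}$.*

By Proposition 1, this exponent is also optimal. On these networks, full knowledge of the population improves worst-case overlap by only a factor $n^{o(1)}$ over a model that ignores it. One may take $N(4,16)$, which lies within the parameter ranges of RMN's experiments.

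The standard embedding of paths into assignments does not transfer these bounds, because it leaves most agents with predictable partners. We instead let each wrongly predicted unit of flow displace almost every agent.

**Theorem 5 (Assignment).** *There are bipartite perfect matching instances with $n\to\infty$ edges and independent Gaussian utilities, of unequal variances, for which $\mathsf U\le n^{-1/5+o(1)}$.*

## 5 Estimation: The Limit of the Best Fit

In Theorems 3–5, the bad environment depends on the s-RAM. This leaves open whether the model always fits a fixed dataset well on average, which is the objective in RMN's estimation step. It does not.

**Theorem 6 (Best fit).** *Fix $\mu,\sigma>0$. There is a constant $c>0$, depending only on $\mu/\sigma$, for which the following holds. There are series-parallel shortest path instances with $n\to\infty$ links and i.i.d. $N(\mu,\sigma^2)$ costs, together with lists of $K=n^{O(1)}$ environments, such that $\mathsf A\le n^{-c}$.*

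The construction draws each setting with density $1/4$, $1/2$ or $3/4$. Corridors of density $1/2$ are rare, but they attract nearly all travelers. The coordinatewise minimum and maximum of two independent settings of density $1/2$ have densities $1/4$ and $3/4$. By (P), an s-RAM that favors both original settings must favor one of these two. It therefore sends most of its flow to corridors that travelers avoid.

## 6 Conclusion and Future Work

Under independent utilities, the worst-case accuracy of s-RAM depends strongly on the feasible set. Matroid bases admit constant overlap. For general solutions of fixed size $L$, the optimal order is $n^{-(L-1)/(L+1)}$ up to logarithms, and Gaussian path problems attain it.

We do not claim that the constant in Theorem 2 or the exponents in Theorems 5 and 6 are optimal. We also leave open whether the best average overlap can vanish for assignments, and whether Theorem 5 holds with equal variances.

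## A Proofs

### A.1 Proofs for Section 3

Truncate each utility law to a large interval $[-D,D]$, and mix it with a small multiple of the uniform law on that interval. This changes the joint law arbitrarily little in total variation, and hence changes every $p_j(I)$ arbitrarily little. Since $\mathsf U$ is a supremum, we may assume in Theorems 1 and 2 that each $F_j$ is a continuous, strictly increasing bijection from $[-D,D]$ to $[0,1]$.

Given $\phi$ and $I$, put

$$\omega=\sum_j\min(p_j,q_j),\qquad \tau_j=\phi_j(q_j),\qquad \lambda=\max_{S\in\mathcal X(I)}\tau(S),\qquad R=\{j\in I:u_j>\tau_j\}.$$

By (1), $q$ maximizes $\tau^\top x$ over the polytope. Hence $q=\sum_Sy_S\mathbf 1_S$ for a probability distribution $y$ on the feasible sets with $\tau(S)=\lambda$.

**Proof of Theorem 1.** Use the model (3). Elements then belong to $R$ independently, with probabilities $\kappa_j=q_j/(q_j+\varepsilon)$. Since $\operatorname{ov}(p,q)\ge\omega/L$, it suffices to prove that $\omega\ge\varepsilon/(4\cdot8^L)$. We may assume $\omega<\varepsilon/2$.

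*The optimum exceeds $\lambda$ with probability below $1/2$.* If $u(S^*)>\lambda$, then $S^*$ meets $R$. As $\kappa_j\le q_j/\varepsilon$ and $\varepsilon\le1$,

$$\Pr(u(S^*)>\lambda)\le\sum_j\min(p_j,\kappa_j)\le\omega/\varepsilon<1/2.\tag{4}$$

*Much of $y$ lies on overpredicted elements.* Let

$$G=\{j\in I:\ q_j\ge p_j\text{ and }q_j\ge1/(4n)\}.$$

Then $p(G)\le\omega$ and $q(I\setminus G)\le\omega+1/4\le3/4$. Therefore $Y=\sum_{S\subseteq G}y_S\ge1/4$.

*A second moment bound.* Define

$$Z=\sum_{S\subseteq G}y_S\,\frac{\mathbf 1[S\subseteq R]}{\prod_{j\in S}\kappa_j},\qquad \bar y(T)=\sum_{S:\,T\subseteq S\subseteq G}y_S.$$

Then $\mathbb EZ=Y$. Using $1/\kappa_j=1+\varepsilon/q_j$ and expanding the product,

$$\mathbb EZ^2=\sum_{S,S'\subseteq G}y_Sy_{S'}\prod_{j\in S\cap S'}\Big(1+\frac{\varepsilon}{q_j}\Big)=\sum_{S\subseteq G}y_S\sum_{T\subseteq S}\bar y(T)\prod_{j\in T}\frac{\varepsilon}{q_j}.$$

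For nonempty $T$, use $\bar y(T)\le q_j$ for one $j\in T$, and $\varepsilon/q_j\le4n\varepsilon$ for the others. Since $n\varepsilon\ge1$ and $(n\varepsilon)^{L-1}=\varepsilon^{-2}$, the term for $T$ is at most $\varepsilon(4n\varepsilon)^{L-1}=4^{L-1}/\varepsilon$. Thus

$$\mathbb EZ^2\le Y^2+\frac{Y\,8^L}{4\varepsilon}\le Y^2\Big(1+\frac{8^L}{\varepsilon}\Big).$$

By Cauchy–Schwarz, $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\varepsilon/(2\cdot8^L)$.

*Conclusion.* If $Z>0$, some feasible subset of $G$ has utility above $\lambda$. Let $E$ be the event that no feasible set disjoint from $G$ has utility above $\lambda$. By (4), $\Pr(E)\ge1/2$. The events $E$ and $\{Z>0\}$ depend on disjoint sets of utilities, so they are independent. When both occur, $S^*$ meets $G$. Hence $\omega\ge p(G)\ge\varepsilon/(4\cdot8^L)$. ∎

**Proof of Theorem 2.** We use two published results.

- Let $f$ be nonnegative, monotone and submodular, and let $S$ be a random set. If $R$ has the same marginals as $S$ and independent coordinates, then $\mathbb Ef(R)\ge(1-1/e)\,\mathbb Ef(S)$ (Calinescu et al., 2007; Agrawal et al., 2010).
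- If $R$ has independent coordinates and $\mathbb E|R|=C$ is a positive integer, then $\mathbb E\min(|R|,C)\ge C(1-C^Ce^{-C}/C!)$ (Yan, 2011, Lemma 4.2).

Take $\phi_j(x)=F_j^{-1}(1-x)$. Then $\Pr(j\in R)=q_j$, so $\omega\ge\mathbb E|S^*\cap R|$. The $\tau$-optimal bases are themselves the bases of a matroid. Let $\operatorname{rk}$ be its rank function. We claim that $|S^*\cap R|\ge\operatorname{rk}(R)$.

Start with a $\tau$-optimal base $A$ satisfying $|A\cap R|=\operatorname{rk}(R)$. Change the weights from $\tau$ to $u$ one coordinate at a time, maintaining an optimal base.

Suppose that raising the weight of $j$ makes $A$ suboptimal, and let $A'$ be a new optimum. Then $j\in A'\setminus A$. Symmetric exchange gives $a\in A\setminus A'$ such that $A-a+j$ and $A'-j+a$ are bases. The second avoids $j$, so it weighs no more than $A$. The first therefore weighs at least as much as $A'$ and is optimal. Dually, after lowering the weight of $j$, either $A$ remains optimal or one swap removing $j$ restores optimality.

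Only elements of $R$ are raised, and only elements outside $R$ are lowered. So $|A\cap R|$ never decreases. The process ends at $S^*$, which proves the claim.

Let $L$ be the rank. The first cited result, applied to $f=\operatorname{rk}$ and $S\sim y$, gives $\omega\ge(1-1/e)L$. Since $\operatorname{ov}(p,q)=\omega/L$, the first bound follows.

For $C$-element sets, choose $t$ with $\sum_{j\in I}(1-F_j(t))=C$. By (1), $q_j=1-F_j(t)$, so all $\tau_j$ equal $t$ and $\operatorname{rk}(R)=\min(|R|,C)$. The second cited result and Stirling's inequality finish the proof. ∎

**Proof of Proposition 1.** Taking $x=p$ in (1) gives $\sum_jp_j/(q_j+\delta)\le n$. Hence $\min(p_j,q_j)\ge p_j/n-\delta$ for every $j$. Sum over $j$, and use $\|p\|_1\ge1$ and $\operatorname{ov}(p,q)\ge\omega/L$. ∎

### A.2 Proofs for Section 4

We use three standard Gaussian facts:

- $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$;
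- $\bar\Phi(x)\ge e^{-x^2/2}/(6x)$ for $x\ge1$;
- $\bar\Phi(x)e^{x^2/2}$ is decreasing on $[0,\infty)$.

For every set $H$ of corridors, we also have

$$\sum_r\min(p_r,q_r)\le\sum_{r\in H}q_r+\sum_{r\notin H}p_r.\tag{5}$$

**Proof of Lemma 1.** Put $\theta=1/(m-g)$, and let $e_1,\dots,e_d$ be the unit vectors. By (P),

$$v_r:=\frac1d\sum_{i=1}^d\psi_r(e_i,\theta)=\frac{d-1}{d}\,\psi_r(\mathbf 0,\theta)+\frac1d\,\psi_r(\mathbf 1,\theta).$$

Let $H$ consist of $g$ corridors with the smallest values $v_r$. For $r\in H$, choose a unit vector $z_r$ with $\psi_r(z_r,\theta)\le v_r$. For $r\notin H$, choose $z_r\in\{\mathbf 0,\mathbf 1\}$ with $\psi_r(z_r,\theta)\ge v_r$.

Suppose that $q_r>\theta$ for some $r\in H$. The total flow is at most one, so $q_{r'}<\theta$ for some $r'\notin H$. Then

$$\psi_r(z_r,q_r)<v_r\le v_{r'}<\psi_{r'}(z_{r'},q_{r'}).$$

Moving a little flow from $r$ to $r'$ improves the objective, a contradiction. ∎

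**Proof of Theorem 3.** Take $d=L$ and single-link branches. Utilities are $N(0,\sigma^2)$ on branches labeled 0 and $N(-b,1)$ on branches labeled 1, where $b>0$ satisfies $e^{-b^2/2}=m^{-2/(L+1)}$. Put

$$\rho=\bar\Phi(b),\qquad g=\lceil(\ln m)/\rho\rceil=O_L\big(m^{2/(L+1)}\log^{3/2}m\big).$$

For large $m$ we have $g\le m/2$. Consider any environment of the form in Lemma 1, and first set $\sigma=0$.

Each corridor in $H$ has positive utility with probability $\rho$, independently. The probability that none does is at most $1/m$. A corridor with setting $\mathbf 0$ has utility zero. A corridor with setting $\mathbf 1$ has positive utility with probability $\bar\Phi(b\sqrt L)\le m^{-2L/(L+1)}$.

Thus, except with probability $1/m+m^{-(L-1)/(L+1)}$, some corridor in $H$ strictly beats every corridor outside $H$. There are finitely many environments, so one sufficiently small $\sigma>0$ increases this failure probability by at most $1/m$ in all of them.

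By Lemma 1, (2) and (5), every s-RAM has an environment with

$$\operatorname{ov}(p,q)\le\frac g{m-g}+\frac2m+m^{-(L-1)/(L+1)}.$$

Since $n=2Lm$, this is the claimed bound. ∎

**A tail estimate for i.i.d. costs.** Rescale the link utilities to $N(-\beta,1)$, where $\beta=\mu/\sigma$. From now on, constants may depend on $\beta$. Fix a target length $\ell_0$, and call a route *successful* if its utility exceeds $\beta\ell_0$. A route with $\ell$ links is successful with probability

$$T(\ell)=\bar\Phi\big(\beta(\ell+\ell_0)/\sqrt\ell\big).$$

Since $(\ell+\ell_0)^2/\ell=4\ell_0+(\ell-\ell_0)^2/\ell$, the Gaussian facts give

$$T(\ell)\le\rho\exp\Big(-\frac{\beta^2(\ell-\ell_0)^2}{2\ell}\Big),\qquad \rho:=T(\ell_0)=e^{-\Theta(\ell_0)}.\tag{6}$$

**Proof of Theorem 4.** Let $d$ be large. Give each branch labeled 0 one link, and each branch labeled 1 a total of $d^2+1$ links. The settings $\mathbf 0$, $e_i$ and $\mathbf 1$ then have lengths $d$, $d+d^2$ and $d+d^3$. Put

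$$\ell_0=d+d^2,\qquad m=\lfloor e^{\beta^2d^3/8}\rfloor,\qquad g=\lceil(\ln m)/\rho\rceil.$$

By (6), $g=e^{O(d^2)}=m^{o(1)}$.

For $d\ge4$, both constant settings satisfy $(\ell-\ell_0)^2/\ell\ge d^3/2$, so they are successful with probability at most $1/m^2$. In an environment of the form in Lemma 1, it follows that

$$\Pr(\text{no corridor in }H\text{ succeeds})\le\frac1m,\qquad \Pr(\text{some corridor outside }H\text{ succeeds})\le\frac1m.\tag{7}$$

Lemma 1, (2) and (5) give

$$\mathsf U\le(1+d^2)\Big(\frac g{m-g}+\frac2m\Big)=m^{-1+o(1)}.$$

Finally, $n=md(d^2+2)=m^{1+o(1)}$, and every path has at most $d+d^3=O(\log n)$ links. ∎

**Proof of Theorem 5.**

*Construction.* Take the network from the preceding proof, with parameters $m,g,\ell_0$ and with $n_0=m^{1+o(1)}$ links. Put $J=\lfloor\sqrt m\rfloor$ and $B=mn_0$.

Form a digraph with *line nodes* $1,\dots,B$ and *line arcs* $(i,j)$ for $0\le j-i\le J$. For each $a\in[J]$, attach a copy of the corridor network with source $B+1-a$ and sink $a$. Add a loop at every internal node of every copy.

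The bipartite graph has a left and a right copy of each node, and one edge for each arc. Its perfect matchings are the cycle covers of the digraph. It has $n=m^{5/2+o(1)}$ edges, and each perfect matching has $V$ edges, where $B\le V\le B+Jn_0$.

Corridor links have independent $N(-\beta,1)$ utilities, with a further $\beta\ell_0$ subtracted from links that leave a source. A corridor thus has positive utility exactly when it is successful. For now, give the internal loops utility $0$, and give line arc $(i,j)$ utility $-\zeta(j-i)^2$ with $\zeta>0$.

*Environments.* Fix an s-RAM. If a corridor with a given setting carries flow $x$, the loops along it carry $1-x$, and the loops inside its closed branches carry $1$. The derivative of its contribution to the objective is

$$\sum_{\text{open links }e}\phi_e(x)-\sum_{\text{loops }e\text{ along the route}}\phi_e(1-x),$$

which satisfies (P). Each copy carries total flow at most one, and flow can be moved between its corridors without affecting the rest of the graph. The proof of Lemma 1 therefore gives a set $H_a$ and settings for copy $a$. These depend only on the functions $\phi_e$ inside that copy.

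For $h=0,\dots,J$, let $I_h$ open all line arcs and loops and use these settings, except that the corridors of $H_a$ are entirely closed when $a>h$. Write $q^h=q^\phi(I_h)$. Each corridor in $H_a$ has $\ell_0$ open links, so

$$q^h(I_h\setminus I_0)\le\eta:=\frac{J\ell_0g}{m-g}=m^{-1/2+o(1)}.$$

*The prediction barely changes with $h$.* Decompose $q^h-q^0=\sum_C\alpha_C\chi_C$, where $\alpha_C>0$ and each $\chi_C$ is the $\pm1$ vector of an alternating cycle whose signs agree with those of $q^h-q^0$.

Suppose that some $C$ lies inside $I_0$. Then $\chi_C$ is a feasible direction at $q^0$ in $I_0$, and $-\chi_C$ is a feasible direction at $q^h$ in $I_h$. By (1),

$$\sum_e\big(\phi_e(q^h_e)-\phi_e(q^0_e)\big)\chi_{C,e}\ge0.$$

But every nonzero term is negative, by strict monotonicity. Hence each cycle meets $I_h\setminus I_0$, and so $\sum_C\alpha_C\le\eta$. In particular, $|q^h_e-q^0_e|\le\eta$ for every edge $e$.

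*The true matching shifts by $h$.* By (7), except with probability $J/m$, the copies containing an open corridor of positive utility in $I_h$ are exactly $1,\dots,h$. On this event, almost surely, the optimal cover uses exactly those copies once $\zeta$ is small enough.

Its line arcs must then match left nodes $1,\dots,B-h$ to right nodes $h+1,\dots,B$. Their average displacement is $h$, so the unique minimizer of total squared displacement is

$$E_h=\{(i,i+h):1\le i\le B-h\}.$$

There are finitely many environments. We can therefore fix $\zeta$, independently of the s-RAM, so that the failure probability grows by at most $1/m$. Next, add independent Gaussian noise of sufficiently small variance to the deterministic utilities, at a further cost of $1/m$. The optimal matching in $I_h$ now contains $E_h$ with probability at least $1-(J+2)/m$. Its expected number of edges outside $E_h$ is at most $Jn_0+J+B(J+2)/m$.

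*Conclusion.* The sets $E_1,\dots,E_J$ are disjoint, and their total $q^0$-mass is at most $B$. Choose $h$ with $q^0(E_h)\le B/J$. Bound $\min(p_e,q^h_e)$ by $q^h_e$ on $E_h$ and by $p_e$ elsewhere. Since $V\ge B$,

$$\operatorname{ov}\big(p(I_h),q^h\big)\le\frac1J+\eta+\frac{J(n_0+1)}B+\frac{J+2}m=m^{-1/2+o(1)}=n^{-1/5+o(1)}.\qquad∎$$

### A.3 Proof of Theorem 6

Let $d$ be large and even. Give branches labeled 0 one link and branches labeled 1 two links, so that setting $z$ has length $d+|z|$. Use (6) with $\ell_0=3d/2$, and put

$$\gamma=\min\Big(\frac1{32},\frac{\beta^2}{256}\Big),\qquad \delta=e^{-\gamma d/2},\qquad m=\Big\lceil\frac{d(d+1)}{\delta\rho}\Big\rceil,\qquad \Lambda=m\delta\rho=O(d^2).$$

Then $n=3dm=e^{\Theta(d)}$. By (2), the overlap is at most $2W$, where $W=\sum_r\min(p_r,q_r)$.

Draw a random environment as follows. Independently give each corridor type $1/2$ with probability $\delta$, and types $1/4$ and $3/4$ with probability $(1-\delta)/2$ each. A corridor of type $t$ receives a setting with independent Bernoulli$(t)$ coordinates. Write $\mathbb E_t$ for expectation over such a setting, and $H$ for the set of corridors of type $1/2$.

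*Step 1: Travelers use $H$.* A setting of type $1/2$ has $|z|=d/2$ with probability at least $1/(d+1)$. Over the environment and the utilities together, the probability that no corridor succeeds is therefore at most $e^{-\Lambda/(d+1)}\le e^{-d}$.

For the other two types, Hoeffding's inequality gives $\big||z|-d/2\big|\ge d/8$ except with probability $e^{-d/32}$. By (6), each such corridor succeeds with probability at most $2\rho e^{-\gamma d}=2\rho\delta^2$. The expected number of successful corridors outside $H$ is thus at most $2\Lambda\delta$.

The chosen corridor is successful unless no corridor is. In every environment, each corridor succeeds with probability at most $\rho$. Hence every s-RAM satisfies

$$\mathbb EW\le e^{-d}+2\Lambda\delta+\mathbb E\sum_{r\in H}\min(\rho,q_r).\tag{8}$$

*Step 2: One multiplier bounds most predictions.* Fix an s-RAM. Let $Q_r(z,\lambda)$ maximize $\int_0^x\psi_r(z,s)\,ds-\lambda x$ over $x\in[0,1]$. It is continuous and nonincreasing in $\lambda$, with limits $1$ and $0$. For $x\in(0,1]$,

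$$Q_r(z,\lambda)\ge x\iff\psi_r(z,x)\ge\lambda.\tag{9}$$

In each environment, some $\lambda$ satisfies $\sum_rQ_r(z_r,\lambda)=1$, and then $q_r=Q_r(z_r,\lambda)$ for all $r$.

Since $m>2/\rho$, continuity gives a deterministic $\lambda^*$ for which the functions

$$f_r(z)=\min\{1,\,Q_r(z,\lambda^*)/\rho\}$$

satisfy $\sum_r\mathbb Ef_r(z_r)=2/\rho$. The variables $f_r(z_r)$ are independent and lie in $[0,1]$, so their sum has variance at most $2/\rho$. By Chebyshev's inequality, the sum exceeds $1/\rho$ except with probability $2\rho$. When it does, $\sum_rQ_r(z_r,\lambda^*)>1$. The environment's multiplier then exceeds $\lambda^*$, and $q_r\le Q_r(z_r,\lambda^*)$ for all $r$.

With $a_r=\mathbb E_{1/2}f_r$, we obtain

$$\mathbb E\sum_{r\in H}\min(\rho,q_r)\le2\rho+\rho\delta\sum_ra_r.\tag{10}$$

*Step 3: The s-RAM cannot single out $H$.* By (P),

$$\psi_r(z,x)+\psi_r(z',x)=\psi_r(z\wedge z',x)+\psi_r(z\vee z',x).$$

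Together with (9), this shows that at the multiplier $\lambda^*$,

$$\min\{Q_r(z),Q_r(z')\}\le\max\{Q_r(z\wedge z'),Q_r(z\vee z')\}.$$

Consequently $f_r(z)f_r(z')\le f_r(z\wedge z')+f_r(z\vee z')$. Take $z$ and $z'$ independent and uniform. Since $\delta\le1/2$,

$$a_r^2\le\mathbb E_{1/4}f_r+\mathbb E_{3/4}f_r\le4\,\mathbb Ef_r(z_r).$$

Thus $\sum_ra_r^2\le8/\rho$, and Cauchy–Schwarz gives $\sum_ra_r\le\sqrt{8m/\rho}$. Combining this with (8) and (10), every s-RAM satisfies

$$\mathbb EW\le e^{-d}+2\Lambda\delta+2\rho+\sqrt{8\Lambda\delta}=e^{-\Omega(d)}.\tag{11}$$

*Step 4: Polynomially many environments suffice.* Put $M=m^2$. Given an s-RAM, order the $N=m2^dM$ triples $(r,z,h)$, with $h\in[M]$, by decreasing $\psi_r(z,h/M)$, breaking ties arbitrarily. In an environment, take the first $M$ triples with $z=z_r$, and let $\tilde q_r$ be the fraction of them that belong to corridor $r$.

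By (9), these include all triples $(r,z_r,h)$ with $h\le Mq_r$. Both $q$ and $\tilde q$ sum to one and dominate $\lfloor Mq\rfloor/M$. Replacing $q$ by $\tilde q$ therefore changes $W$ by at most $m/M=1/m$.

The rounded prediction rule depends only on the ordering, so there are at most $N!$ such rules. Draw $K=m^2N^2$ independent environments. For each rule, Hoeffding's inequality shows that its sample average of $W$ exceeds its expectation by more than $1/m$ with probability at most $e^{-2N^2}<1/N!$. Some list of environments avoids all these events.

On that list, every s-RAM has average $W$ at most the bound in (11) plus $3/m$. Hence $\mathsf A\le e^{-\Omega(d)}=n^{-\Omega(1)}$, while $K=e^{O(d)}=n^{O(1)}$. ∎
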